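\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{appxlem}{Lemma}
\renewcommand{\theappxlem}{A.\arabic{appxlem}}

\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Tr}[1]{\mathrm{tr}[#1]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Kf}{K_{\textup{kf}}}
\newcommand{\Kl}{K_{\textup{lqr}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\oprocend}{\hfill$\square$}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE\bf Ridge Cloning Matches Any Bounded-Power\\ Output-Feedback Demonstrator in LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
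\maketitle

\begin{abstract}
The optimal Linear Quadratic Gaussian (LQG) controller is a static gain on a window of past inputs and outputs, and linear regression recovers it from an exactly optimal expert. We study what the regression returns for other demonstrators. The plant is an unknown, possibly unstable, linear Gaussian system whose Kalman filter is in steady state. The demonstrator may be nonlinear, time-varying, randomized, and of unbounded memory, provided that it observes the plant only through its outputs. We take one trajectory of bounded power and sufficiently large length $T$, with no excitation or mixing condition. With high probability, ridge regression on a window of length $O(\log T)$ returns a stabilizing gain. For all quadratic weights at once, its cost is at most the cost of the demonstration \emph{minus} the weighted training error, up to $\Ot(T^{-1/2})$. With a smaller ridge parameter, its optimality gap is at most twice that of the demonstration plus $\Ot(1/T)$. Finally, suppose that the inputs of an optimal expert are corrupted by any additive signal that is independent of the plant noise and grows at most logarithmically. Then regression on a longer, data-selected window converges to the optimal LQG cost.
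\end{abstract}

\section{Introduction}
A simple way to obtain a controller from data is to record someone operating the plant and to regress the recorded inputs on the information that preceded them. This procedure is called behavior cloning. Al Makdah, Krishnan, Katewa, and Pasqualetti \cite{source} showed that it suits the LQG problem. The optimal controller is a static gain on a finite input-output window, so a pseudoinverse recovers it from finitely many samples of an optimal expert.

Recorded operation is seldom of this kind. It may come from a person, a saturated controller, an adaptive algorithm, or several operators in turn. No linear gain then fits the data, and the usual reasoning about imitation predicts that the fitting error will accumulate in closed loop. Identifying the plant instead may be impossible, because operating data need not be persistently exciting.

In this paper we show that, for linear Gaussian plants and demonstrators that see only the outputs, the fitting error does no harm. With a logarithmic window, a small ridge penalty, and a trajectory that is long relative to its power, the clone stabilizes the plant. Up to a vanishing error, it also performs at least as well as the demonstration in every quadratic cost. The part of the input that the regression fails to explain is a guaranteed saving.

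\textbf{Related work.} Exact recovery of an optimal LQG expert is studied in \cite{source,guo}. Later work on input-output windows has concentrated on policy gradient \cite{sadamoto,fallah}, which needs a model or new experiments; see also \cite{zhengtang} for the state-space landscape.

In imitation learning, errors compound with the horizon \cite{ross}, and can do so exponentially with continuous actions \cite{pitfalls}. The logarithmic loss avoids this for experts in the policy class \cite{foster}, while misspecification brings the horizon back \cite{rohatgi}. Guarantees for control systems assume incremental stability of the expert \cite{tu}, a linear state-feedback expert \cite{zhang}, or a known plant \cite{palan}. We know of no earlier infinite-horizon cost guarantee for cloning under partial observation that needs neither an expert in the policy class, nor excitation, nor mixing.

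Two ideas that we use are classical. First, when the state is measured, a history-dependent policy can be replaced by a Markov policy \cite{derman}. The second-moment version of this fact is the closest antecedent of our theorem: the regression gain of a feasible state-input covariance is stabilizing and has no larger cost \cite{cohen}. The stability of Yule--Walker fits is a related fact \cite{whittle}. Second, the Kalman filter can be truncated to a long autoregression \cite{ljung,lale}.

These ideas do not combine directly. The window is not a state, its covariance may be singular, and noise enters only a few of its directions. Small sampling or truncation errors can therefore destroy stability, as in least-squares identification \cite{soderstrom}. Regularization is known to stabilize a fitted model \cite{vangestel}. We show that it also stabilizes the loop formed by the fitted controller and the \emph{true} plant.

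\textbf{Contributions.} All results concern linear Gaussian plants with a steady-state filter. First, for any output-feedback demonstrator and any trajectory that is long enough relative to its power, we prove that the ridge clone is stabilizing with high probability, and that its covariance is approximately dominated by that of the demonstration (Theorem~\ref{thm:main}). The cost bounds follow (Corollary~\ref{cor:cost}). Second, we prove that cloning asymptotically removes additive input errors of any temporal structure, if they are independent of the plant noise and grow at most logarithmically (Theorem~\ref{thm:denoise}). Third, we show that the guarantee can fail with a window equal to the plant order, without the ridge penalty, or when the demonstrator sees the state (Section~\ref{sec:limits}).

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $|a|_\Lambda^2=a^\T\Lambda a$, and $\|\cdot\|$ for the spectral norm. Stacked vectors are written $[a;b]$. The unit delay is $q$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mc H_2$ and $\mc H_\infty$ norms. Signals vanish at negative times, and $\av{f}\triangleq\frac1T\sum_{t=0}^{T-1}f(t)$. The symbol $\Ot$ hides powers of $\log T$ and factors independent of $T$.

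\section{Problem setup and main results}
We study the plant
\begin{align}\label{eq:plant}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),
\end{aligned}
\end{align}
with $x(t)\in\real^n$, $u(t)\in\real^m$, and $y(t)\in\real^p$. The variables $w(t)\sim\mc N(0,Q_w)$, $v(t)\sim\mc N(0,R_v)$, and $x(0)\sim\mc N(0,\Sigma)$ are mutually independent. We assume that $R_v\succ0$, that $(A,C)$ is detectable, and that $(A,Q_w^{1/2})$ is stabilizable. The filter is in steady state, meaning that $\Sigma$ is the stabilizing solution of the filtering Riccati equation. The learner knows none of these matrices.

A \emph{demonstrator} is any rule under which $u(t)$ is a measurable function of $y(0),\dots,y(t)$ and of a random seed independent of $(x(0),w,v)$. The rule may depend on time and on the plant matrices. Let $\mc F_t$ be generated by the seed and $y(0),\dots,y(t)$. The learner receives
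\[
s(t)\triangleq[y(t);u(t)]\in\real^d,\qquad 0\le t<T,\quad d\triangleq m+p .
\]

For a window length $L\ge1$, define
\[
z(t)\triangleq[s(t-1);\dots;s(t-L)],\qquad \phi(t)\triangleq[y(t);z(t)] .
\]
The \emph{clone} with ridge parameter $\lambda>0$ is the controller $u(t)=\mc K\phi(t)$, where
\begin{align}\label{eq:clone}
\mc K\triangleq\av{u\phi^\T}\big(\av{\phi\phi^\T}+\lambda I\big)^{-1}.
\end{align}
It \emph{stabilizes} \eqref{eq:plant} if the closed-loop matrix acting on $[x;z]$ is Schur. The estimator of \cite{source} corresponds to $L=n$ and $\lambda\downarrow0$, apart from the start-up samples and one block that vanishes for the optimal gain. We define the training error and the \emph{power} of the demonstration by
\begin{align*}
\hat E&\triangleq\av{(u-\mc K\phi)(u-\mc K\phi)^\T},\\
\Gamma&\triangleq\max\Big\{1,\ \|\av{ss^\T}\|,\ \frac{|z(T)|^2}{dL}\Big\}.
\end{align*}
Both are computed from the data, and $\Gamma\le\max\{1,\max_t|s(t)|^2\}$.

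The analysis uses the Kalman filter. Let $S\triangleq C\Sigma C^\T+R_v$, $\Kf\triangleq\Sigma C^\T S^{-1}$, $\bar A\triangleq A-A\Kf C$, and $\bar B\triangleq[A\Kf\ \ B]$. Set $\hat x(0)=0$ and
\begin{align}\label{eq:filter}
\begin{aligned}
\hat x(t+1)&=\bar A\hat x(t)+\bar Bs(t),\\
e(t)&=y(t)-C\hat x(t),\\
\bar x(t)&=\hat x(t)+\Kf e(t).
\end{aligned}
\end{align}
The error $x-\hat x$ does not depend on the inputs. Hence, for every demonstrator, $e(t)\sim\mc N(0,S)$ is independent of $\mc F_{t-1}$, and $\bar x(t)=\E[x(t)|\mc F_t]$ has error covariance $\Sigma_f\triangleq\Sigma-\Kf S\Kf^\T$ \cite{astrom}. Unrolling \eqref{eq:filter} gives matrices $P_k$ and $H_k$ such that
\begin{align*}
e(t)&=\textstyle\sum_{k\ge0}P_ks(t-k),\qquad P_0=[I\ \ 0],\\
\omega(t)&\triangleq[\bar x(t);y(t);u(t)]=\textstyle\sum_{k\ge0}H_ks(t-k).
\end{align*}
Since $\bar A$ is Schur, we can fix $\kappa\ge1$ and $\rho\in(0,1)$ such that, for all $j\ge0$,
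\begin{align}\label{eq:kappa}
\sum_{k\ge j}\big(\|P_k\|+\|H_k\|\big)\le\kappa\rho^j,\qquad \kappa^{-1}I\preceq S\preceq\kappa I .
\end{align}
For a stabilizing gain, $\Omega(\mc K)$ denotes the stationary closed-loop covariance of $\omega$.

\begin{theorem}{\bf\emph{(The clone dominates the demonstration)}}\label{thm:main}
There is a constant $c\ge1$, depending only on $\kappa$, with the following property. Fix any demonstrator, $T\ge2$, and $\delta\in(0,1)$, and let $\iota\triangleq d+\log(T/\delta)$. With probability at least $1-\delta$, for all $L$ and $\lambda$ that satisfy
\begin{align}\label{eq:cond}
\rho^L\le T^{-3},\qquad
\varepsilon\triangleq c\Big(L^2\lambda+\frac{L^3\Gamma\iota}{\lambda T}\Big)\le\frac12,
\end{align}
the clone \eqref{eq:clone} stabilizes \eqref{eq:plant}, and
\begin{align}\label{eq:main}
(1-\varepsilon)\,\Omega(\mc K)+\operatorname{diag}(0,0,\hat E)\preceq\av{\omega\omega^\T}+c\lambda I .
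\end{align}
\oprocend
\end{theorem}

The proof is in Appendices A--C. The event is the same for all $L$ and $\lambda$, so both may be chosen after seeing the data. The plant order enters only through \eqref{eq:kappa}, and $\av{\phi\phi^\T}$ may be singular.

Because \eqref{eq:main} is a matrix inequality, it covers all quadratic costs together. For weights $Q_x,R_u\succeq0$, let $\mc J(\mc K)$ be the stationary value of $\E[x^\T Q_xx+u^\T R_uu]$. The state is hidden, so we define the cost of the demonstration as
\[
\hat{\mc J}\triangleq\big\langle\E[x(t)^\T Q_xx(t)|\mc F_t]+u(t)^\T R_uu(t)\big\rangle .
\]
It has the same expectation as the average cost actually incurred.

Whenever we refer to the optimal LQG cost $\mc J^*$, we also assume that $R_u\succ0$, $(A,B)$ is stabilizable, and $(A,Q_x^{1/2})$ is detectable. Let $M$ be the stabilizing solution of the control Riccati equation, $\Lambda\triangleq R_u+B^\T MB$, and $\Kl\triangleq\Lambda^{-1}B^\T MA$. The optimality gap of the demonstration is
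\[
\hat{\mc R}\triangleq\big\langle|u+\Kl\bar x|_\Lambda^2\big\rangle .
\]
For square-integrable inputs, $T\,\E\hat{\mc R}$ is the expected regret of the demonstrator plus the boundary term $\E|x(T)|_M^2-\E|x(0)|_M^2$.

\begin{corollary}{\bf\emph{(Cost of the clone)}}\label{cor:cost}
On the event of Theorem~\ref{thm:main}, suppose that $\rho^L\le T^{-3}$ and
\begin{align}\label{eq:length}
T\ge16c^2L^5\Gamma\iota .
\end{align}
Then both choices below give a stabilizing clone, and each bound holds for all weights simultaneously.

(i) If $\lambda=\sqrt{L\Gamma\iota/T}$, then
\[
(1-2cL^2\lambda)\,\mc J(\mc K)\le\hat{\mc J}-\Tr{R_u\hat E}+c\lambda\big(\Tr{Q_x}+\Tr{R_u}\big).
\]

(ii) If $\lambda=4cL^3\Gamma\iota/T$, then
\[
\mc J(\mc K)-\mc J^*\le2\hat{\mc R}+2c\lambda\,\Tr{\Lambda(I+\Kl\Kl^\T)}.
\]
\oprocend
\end{corollary}

The proof is in Appendix D. With $L=\lceil3\log T/\log(1/\rho)\rceil$ and $\Gamma=\Ot(1)$, the errors are $\Ot(T^{-1/2})$ in (i) and $\Ot(1/T)$ in (ii). Taking $L=\lceil\log^2T\rceil$ in (i) requires no knowledge of the plant and works for all large $T$. Part (ii) converts the trajectory of a low-regret adaptive controller into one fixed, nearly optimal gain, without access to the algorithm that produced it.

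\begin{example}{\bf\emph{(Two operators)}}
Two stabilizing linear controllers of arbitrary orders, with costs $\mc J_1$ and $\mc J_2$, each operate the plant for half of the trajectory. Averaging their parameters need not preserve stability. However, $\Gamma=\Ot(1)$ with probability tending to one, and $\hat{\mc J}\to(\mc J_1+\mc J_2)/2$ in probability. By Corollary~\ref{cor:cost}(i), with probability tending to one the clone is stabilizing and has cost at most $(\mc J_1+\mc J_2)/2+o(1)$. The learner need not know that the operator changed.\oprocend
\end{example}

\section{Implications for learning from demonstrations}
We first show that cloning can reach the optimum from demonstrations that stay far from it. We then examine the hypotheses of Theorem~\ref{thm:main}.

\subsection{Learning the LQG controller from a careless expert}
Suppose that the demonstrator applies
\begin{align}\label{eq:careless}
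u(t)=u^\circ(t)+\xi(t).
\end{align}
Here $u^\circ$ is the output of a stabilizing, finite-order, linear time-invariant controller driven by $y$ and started at rest. The error $\xi$ is independent of $(x(0),w,v)$ and satisfies $\sup_t|\xi(t)|/\log(t+2)<\infty$ almost surely. It may contain offsets, sinusoids, colored noise, and abrupt changes, and it need not be small.

Temporally correlated errors bias memoryless cloning, which has motivated instrumental-variable methods \cite{swamy}. Long autoregressions handle stationary errors with a stably invertible model \cite{ljung}. The next theorem needs no model of $\xi$. It selects a window beyond which a few more lags improve the fit very little, in the spirit of the pigeonhole argument of \cite{sharan}. For the clone with window $L$, let
\[
E_L\triangleq\hat E+\lambda(I+\mc K\mc K^\T).
\]
Let $\Phi^\circ$ and $\Phi_{\mc K}$ be the closed-loop transfer matrices from $e$ to $s$ under the uncorrupted controller and under the clone.

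\begin{theorem}{\bf\emph{(Cloning removes independent errors)}}\label{thm:denoise}
Consider the demonstrator \eqref{eq:careless}. Set $h=\lceil\log^2T\rceil$ and $\lambda=T^{-3/7}$. Choose $L\in\{2hj:1\le j\le\lceil T^{1/7}\rceil\}$ to minimize
\[
g_L\triangleq\log\det E_L-\log\det E_{L+2h}.
\]
Almost surely, the clone is stabilizing for all large $T$, and
\[
\|\Phi_{\mc K}-\Phi^\circ\|_2^2=\Ot(T^{-1/7}),
\]
where the hidden factor may be random. If the uncorrupted controller is the optimal LQG controller, then $\mc J(\mc K)-\mc J^*=\Ot(T^{-1/7})$.\oprocend
\end{theorem}

The proof is in Appendix E. The tuning uses nothing about the plant, the weights, or $\xi$. We do not claim that the exponent $1/7$ is optimal.

\subsection{Role of the assumptions}\label{sec:limits}
All plants in this subsection are scalar, with $C=1$.

\begin{example}{\bf\emph{(A window of length $n$ is too short)}}
Let $A=a=1-\alpha$, $B=1$, $Q_w=1-a^2$, and $R_v=1$, with $\alpha>0$ small. Consider the demonstrator
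\begin{align*}
f(t)&=af(t-1)+\alpha y(t),\\
u(t)&=\gamma\big(f(t)-4\alpha y(t-1)\big).
\end{align*}
It is linear and stable, and it stabilizes the plant for small $\gamma>0$. Take $L=n=1$, $\lambda=0$, and infinitely many data.

As $\gamma\to0$, the law of $(y,f)$ tends to its open-loop law. Under that law, as $\alpha\to0$, each of $y(t),y(t-1),y(t-2)$ has variance $2$, and their pairwise covariances tend to $1$. The variance of $f(t-1)$ and its covariance with each of these outputs tend to $1/2$. Conditionally on $y(t)$ and $y(t-1)$, the variance $V$ of $f(t-1)$ therefore tends to $1/3$, and its covariance $V'$ with $y(t-2)$ tends to $1/6$. In the limit $\gamma\to0$, the regression coefficient of $u(t-1)$ is thus
\[
\frac{a(V-4\alpha V')}{V-8\alpha V'+O(\alpha^2)}=1+\alpha+o(\alpha).
\]
For fixed $\alpha$, the output coefficients are $O(\gamma)$. Choosing first $\alpha$ and then $\gamma$ small, we obtain a clone that destabilizes a stable plant.\oprocend
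\end{example}

\begin{example}{\bf\emph{(The ridge penalty is needed at every window)}}
Let $A=0$, $B=1$, and $T>L+1$. On the recorded interval, let $u(t)=2u(t-1)+\gamma y(t)$. For fixed $T$, the trajectory tends to the stable open-loop trajectory as $\gamma\downarrow0$, and so does its power. The pseudoinverse clone $D(q)u=N(q)y$ fits the data exactly. Since $y(0)\ne0$ almost surely, $\gamma D(q)-(1-2q)N(q)$ vanishes modulo $q^T$. Its degree is at most $L+1$, so it is zero. Then $D(q)-qN(q)=\gamma^{-1}N(q)(1-(2+\gamma)q)$, and the closed loop has the eigenvalue $2+\gamma$.\oprocend
\end{example}

\begin{example}{\bf\emph{(The demonstrator must not see the state)}}
Let $A=2$, $B=1$, $Q_w=1$, $R_v=3$, and $u(t)=-2x(t)$. The vectors $s(t)$, $t\ge1$, are independent and identically distributed. For any fixed $L$ and $\lambda$, the clone converges to $u=-2y/(4+\lambda)$ as $T\to\infty$. Its closed-loop pole is at least $3/2$.\oprocend
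\end{example}

The next two limitations apply to every learning method.

\begin{lemma}{\bf\emph{(Limits on rate and trajectory length)}}\label{lem:limits}
Let $Q_w=R_v=Q_x=R_u=1$, and let the demonstrator apply $u=0$.

(i) If $A=0$ and $B=1$, the probability that $\hat{\mc J}\le\mc J^*-T^{-1/2}$ has a positive limit.

(ii) The two plants with $A=1$ and $B=\pm1$ generate the same data, with $\E\Gamma=O(T)$. No linear time-invariant controller stabilizes both.\oprocend
\end{lemma}

The proof is in Appendix F. By (i), the exponent of $T$ in Corollary~\ref{cor:cost}(i) is optimal for a comparison with the realized cost $\hat{\mc J}$. By (ii), the exponent of $\Gamma$ in \eqref{eq:length} cannot be lowered.

\section{Conclusion and future work}
For linear Gaussian plants with a steady-state filter, we showed that one ridge regression turns a long enough bounded-power trajectory of any output-feedback demonstrator into a stabilizing linear controller, with high probability. Up to a vanishing error, this controller is no worse than the demonstration in any quadratic cost. With a data-selected window, the regression also removes independent input errors of at most logarithmic growth. Open questions include the best powers of $L$ in \eqref{eq:cond}, the best rate in Theorem~\ref{thm:denoise}, and the additional information needed to learn from a demonstrator that sees the state.

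\appendix

\subsection{Empirical moments of the innovations}
The next lemma is the only place where the proof of Theorem~\ref{thm:main} uses the distribution of the demonstration.

\begin{appxlem}{\bf\emph{(Concentration)}}\label{lem:conc}
Let $\Gamma_0\triangleq\max\{1,\|\av{ss^\T}\|\}$. There is a universal constant $c_0$ such that, with probability at least $1-\delta$,
\[
\av{ee^\T}\succeq\big(1-\sqrt{c_0\iota/T}\big)S
\]
and, if $\Gamma_0\le T$, then for all $1\le k\le T$,
\[
\|\av{s(t-k)e(t)^\T}S^{-1/2}\|^2\le c_0\Gamma_0\iota/T .
\]
\end{appxlem}
\begin{proof}
The smallest singular value of a $T\times p$ standard Gaussian matrix is at least $\sqrt T-\sqrt p-a$ with probability at least $1-\exp(-a^2/2)$ \cite{davidson}. This gives the first claim with probability at least $1-\delta/2$.

For the second claim, fix $k$ and unit vectors $a\in\real^d$, $b\in\real^p$. Let
\begin{align*}
U&=\textstyle\sum_{t<T}\big(a^\T s(t-k)\big)\big(b^\T S^{-1/2}e(t)\big),\\
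V&=\textstyle\sum_{t<T}\big(a^\T s(t-k)\big)^2\le T\Gamma_0 .
\end{align*}
Conditioning successively on $\mc F_{t-1}$ gives $\E\exp(\vartheta U-\vartheta^2V/2)=1$ for every real $\vartheta$. By Markov's inequality, for all $G,\tau>0$,
\[
\mathbb P\big(U\ge\sqrt{2TG\tau},\ V\le TG\big)\le\exp(-\tau).
\]
Take a union bound over $k\le T$, over the powers of two $G\in[1,2T]$, and over $1/4$-nets of the two unit spheres. The nets have at most $9^d$ and $9^p$ points, and a matrix norm is at most twice the maximum of its bilinear form over them \cite{vershynin}. With $\tau=\log(4\cdot9^{2d}T^2/\delta)=O(\iota)$, the total failure probability is at most $\delta/2$. Choosing $G\in[\Gamma_0,2\Gamma_0)$ bounds the squared norm by $16\Gamma_0\tau/T$.
\end{proof}

\subsection{The truncated closed loop}
We work on the event of Lemma~\ref{lem:conc}. Put
\[
\theta\triangleq L^2\lambda+\frac{L^3\Gamma\iota}{\lambda T},\qquad \mu\triangleq\frac{\lambda}{16L^2},
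\]
and suppose that $\theta\le1/16$ and $\rho^L\le T^{-3}$. Then $\lambda\le1$ and $\iota L\Gamma\le\mu T$. Since $\iota\ge d\ge2$, it follows that
\begin{align}\label{eq:basic}
\begin{gathered}
L\le T,\qquad\Gamma\le T,\qquad\lambda\ge1/T,\\
2L\Gamma\le\mu T,\qquad|z(T)|^2\le\mu T .
\end{gathered}
\end{align}
The arithmetic-geometric mean inequality gives $\theta\ge\sqrt{\iota/T}$.

Let $\psi=[y;u;z]\in\real^{d(L+1)}$, and let $z^+$ consist of its first $dL$ entries. Define the plant residual $\nu$ and the controller residual $r$ by
\[
\nu\triangleq[P_0\ \cdots\ P_L]\psi,\qquad r\triangleq u-\mc K\phi\triangleq F\psi .
\]
Note that $\nu$ depends only on $\phi$ and that $FF^\T=I+\mc K\mc K^\T$. Solving for $y$ and then for $u$ gives the identity
\begin{align}\label{eq:trunc}
z^+=\mc Az+\mc B_\nu\nu+\mc B_rr ,
\end{align}
which defines $\mc A$, $\mc B_\nu$, and $\mc B_r=[0;I;0]$. The matrix $\mc A$ describes the clone in feedback with the truncated plant.

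We treat $\psi$ as an auxiliary zero-mean random vector with second moment
\begin{align}\label{eq:aux}
\Eb[\psi\psi^\T]\triangleq\av{\psi\psi^\T}+\lambda I ,
\end{align}
where $\psi(t)=[s(t);z(t)]$ on the right. Then \eqref{eq:clone} says that $\Eb[r\phi^\T]=0$, and $\Eb[rr^\T]=E_L$. Set
\[
Z\triangleq\Eb[zz^\T],\qquad Y\triangleq\Eb[z\nu^\T],\qquad W\triangleq\Eb[\nu\nu^\T].
\]
Since $z(0)=0$, we have $\Eb[z^+z^{+\T}]=Z+z(T)z(T)^\T/T$. Taking second moments in \eqref{eq:trunc} and using \eqref{eq:basic}, we obtain
\begin{align}\label{eq:moment}
Z+\mu I\succeq{}&\mc AZ\mc A^\T+\mc B_\nu W\mc B_\nu^\T+\mc B_rE_L\mc B_r^\T\nonumber\\
&+\mc AY\mc B_\nu^\T+\mc B_\nu Y^\T\mc A^\T .
\end{align}

\begin{appxlem}{\bf\emph{(Moments of the plant residual)}}\label{lem:mom}
There is $c_1\ge1$, depending only on $\kappa$, such that $\|Y\|^2\le c_1\theta\lambda/L^2$ and $W\succeq(1-c_1\theta)S$.
\end{appxlem}
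\begin{proof}
The seminorm $|f|_T\triangleq\|\av{ff^\T}\|^{1/2}$ satisfies $\|\av{fg^\T}\|\le|f|_T|g|_T$. Every delayed copy of $s$ has seminorm at most $\sqrt\Gamma$. By \eqref{eq:kappa}, along the data,
\[
|z|_T\le\sqrt{L\Gamma},\quad|e|_T\le\kappa\sqrt\Gamma,\quad|\nu-e|_T\le\kappa\rho^L\sqrt\Gamma .
\]
Now $Y=\av{ze^\T}+\av{z(\nu-e)^\T}+\lambda[P_1\cdots P_L]^\T$. Lemma~\ref{lem:conc} gives
\[
\|Y\|\le\sqrt{\kappa c_0L\Gamma\iota/T}+\kappa\rho^L\sqrt L\,\Gamma+\kappa\lambda .
\]
The middle term is at most $\kappa\sqrt{L\Gamma/T}$, and $\theta\lambda/L^2=\lambda^2+L\Gamma\iota/T$. This proves the first claim. The second follows from
\[
W\succeq\av{\nu\nu^\T}\succeq\av{ee^\T}-2\kappa^2\Gamma\rho^LI ,
\]
Lemma~\ref{lem:conc}, and $\Gamma\rho^L\le T^{-2}\le\sqrt{\iota/T}\le\theta$.
\end{proof}

We now fix the constant of Theorem~\ref{thm:main} as $c\triangleq64\kappa^3c_1$, and put
\[
\eta\triangleq\varepsilon/4=16\kappa^3c_1\theta .
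\]
From here on we assume \eqref{eq:cond}. It gives $\eta\le1/8$, and hence $\theta\le1/16$ as supposed above. Completing a square and using Lemma~\ref{lem:mom},
\begin{align*}
\mc AY\mc B_\nu^\T+\mc B_\nu Y^\T\mc A^\T
&\succeq-\eta\mc B_\nu S\mc B_\nu^\T-\eta^{-1}\mc AYS^{-1}Y^\T\mc A^\T\\
&\succeq-\eta\mc B_\nu S\mc B_\nu^\T-\mu\mc A\mc A^\T .
\end{align*}
Substitution in \eqref{eq:moment}, together with $W\succeq(1-\eta)S$, yields
\begin{align}\label{eq:lyap}
Z\succeq\mc AZ\mc A^\T+\mc D+\mc S-\mu(I+\mc A\mc A^\T),
\end{align}
where
\begin{align*}
\mc D&\triangleq(1-3\eta)\mc B_\nu S\mc B_\nu^\T+\mc B_r\big(\hat E+\tfrac\lambda2FF^\T\big)\mc B_r^\T,\\
\mc S&\triangleq\eta\mc B_\nu S\mc B_\nu^\T+\tfrac\lambda2\mc B_rFF^\T\mc B_r^\T .
\end{align*}
The negative term in \eqref{eq:lyap} has full rank, whereas the slack $\mc S$ has rank $d$. The next lemma spreads the slack over the whole window. Its bound does not depend on the size of $\mc K$, because the ridge penalty contributes $\lambda FF^\T$ to $E_L$.

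\begin{appxlem}{\bf\emph{(Uniform reachability)}}\label{lem:reach}
We have
\[
\mc G\triangleq\sum_{k=0}^{L-1}\mc A^k\mc S(\mc A^k)^\T\succeq\frac{\lambda}{3L}I .
\]
\end{appxlem}
\begin{proof}
Fix $\zeta\in\real^{dL}$. Start from the zero window and insert the $L$ blocks of $\zeta$, oldest first. This produces vectors $\psi_0,\dots,\psi_{L-1}$ with $|\psi_j|\le|\zeta|$. Let $\nu_j$ and $r_j$ be their residuals. By \eqref{eq:trunc},
\[
\zeta=\textstyle\sum_{j<L}\mc A^{L-1-j}(\mc B_\nu\nu_j+\mc B_rr_j).
\]
From \eqref{eq:kappa}, $\nu_j^\T S^{-1}\nu_j\le\kappa^3|\zeta|^2$. The matrix $F^\T(FF^\T)^{-1}F$ is an orthogonal projection, so $r_j^\T(FF^\T)^{-1}r_j\le|\zeta|^2$. Multiply the display by $\zeta^\T$ and apply the Cauchy--Schwarz inequality:
\[
|\zeta|^4\le(\zeta^\T\mc G\zeta)\,L\Big(\frac{\kappa^3}{\eta}+\frac2\lambda\Big)|\zeta|^2 .
\]
The claim follows because $\eta\ge\kappa^3\lambda$.
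\end{proof}

\begin{appxlem}{\bf\emph{(Stability of the truncated loop)}}\label{lem:stab}
The matrix $\mc A$ is Schur. With $\mc L(X)\triangleq\sum_{k\ge0}\mc A^kX(\mc A^k)^\T$,
\begin{align}\label{eq:gram}
\mc L(\mc D)+\mu\mc L(I)\preceq Z .
\end{align}
Moreover, $\sum_{k\ge0}\|\mc A^k\mc B_\nu\|\le2\sqrt\kappa\,T^2$.
\end{appxlem}
\begin{proof}
Suppose that $\zeta$ is a unit left eigenvector of $\mc A$ whose eigenvalue has squared modulus $\sigma\ge1$. Since $Z\succeq\lambda I$ and $\mc D\succeq0$, inequality \eqref{eq:lyap} gives
\[
(\sigma-1)(\lambda-\mu)+\zeta^*\mc S\zeta\le2\mu .
\]
Thus $\zeta^*\mc S\zeta\le2\mu$ and $\sigma-1\le2/(15L^2)$, so $\sigma^L<2$. Lemma~\ref{lem:reach} then gives
\[
\frac{\lambda}{3L}\le\zeta^*\mc G\zeta\le4L\mu=\frac{\lambda}{4L},
\]
a contradiction. Hence $\mc A$ is Schur.

For $X\succeq0$ we have $\mc L(\mc A^kX(\mc A^k)^\T)\preceq\mc L(X)$. Applying $\mc L$ to Lemma~\ref{lem:reach} therefore gives
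\[
\mc L(\mc S)\succeq\frac{\lambda}{3L^2}\mc L(I)\succeq3\mu\mc L(I).
\]
Applying $\mc L$ to \eqref{eq:lyap} gives $Z\succeq\mc L(\mc D)+\mc L(\mc S)-2\mu\mc L(I)$. Together these prove \eqref{eq:gram}.

By \eqref{eq:basic}, $\|Z\|\le2L\Gamma\le\mu T$. Hence $I\preceq\mc L(I)\preceq TI$, and
\[
\mc A\mc L(I)\mc A^\T=\mc L(I)-I\preceq(1-1/T)\mc L(I).
\]
It follows that $\|\mc A^k\|^2\le T(1-1/T)^k$ and $\sum_k\|\mc A^k\|\le2T^{3/2}$. Finally, \eqref{eq:gram} gives $\|\mc B_\nu\|^2\le2\kappa\|Z\|\le\kappa T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Stability of the true loop.} Let $G_\nu(q)$ and $G_r(q)$ be the transfer matrices of \eqref{eq:trunc} from $\nu$ and $r$ to $s$, the first block of $z^+$. Let $\Delta(q)\triangleq\sum_{k>L}P_kq^k$. By Lemma~\ref{lem:stab}, \eqref{eq:kappa}, and $\theta\ge T^{-1/2}$,
\begin{align}\label{eq:smallgain}
\|G_\nu\|_\infty\|\Delta\|_\infty\le2\kappa^{3/2}/T\le\eta/(2\kappa).
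\end{align}

Close the loop around \eqref{eq:plant} with the clone. The filter obeys $\hat x(t+1)=A\hat x(t)+Bu(t)+A\Kf e(t)$ and $y=C\hat x+e$, so the closed-loop matrices on $[x;z]$ and $[\hat x;z]$ coincide. Make the invertible change of coordinates
\[
\beta(t)=\hat x(t)-\textstyle\sum_{k=1}^L\bar A^{k-1}\bar Bs(t-k).
\]
Then $\nu=e+C\beta$, $r=0$, and
\begin{align*}
z(t+1)&=\mc Az(t)+\mc B_\nu\big(C\beta(t)+e(t)\big),\\
\beta(t+1)&=\bar A\beta(t)+\bar A^L\bar Bs(t-L),
\end{align*}
where $s(t-L)$ is the last block of $z(t)$. This is a feedback connection of two systems with Schur state matrices. Its loop transfer matrix is $-\Delta G_\nu$. By \eqref{eq:smallgain} and the small-gain theorem \cite{zhou}, the closed-loop matrix is Schur.

\emph{Covariance of the window.} In the stationary closed loop, $\nu=(I+\Delta G_\nu)^{-1}e$. By \eqref{eq:smallgain}, $\|S^{-1/2}\Delta G_\nu S^{1/2}\|_\infty\le\eta/2$. The spectral density of $\nu$ is therefore at most $(1-\eta/2)^{-2}S\preceq(1-\eta)^{-1}S$. Thus the stationary covariance $X$ of $z$ satisfies $(1-\eta)X\preceq\mc L(\mc B_\nu S\mc B_\nu^\T)$. Since $(1-3\eta)(1-\eta)\ge1-\varepsilon$, inequality \eqref{eq:gram} gives
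\begin{align}\label{eq:window}
(1-\varepsilon)X+\mc B_r\hat E\mc B_r^\T\preceq Z\preceq\hat Z+\lambda I,
\end{align}
where $\hat Z\triangleq\av{z(t+1)z(t+1)^\T}$.

\emph{Covariance of $\omega$.} Let $H\triangleq[H_0\cdots H_{L-1}]$, so that
\[
\omega(t)-Hz(t+1)=\textstyle\sum_{k\ge L}H_ks(t-k).
\]
Along the data, this difference has seminorm at most $\kappa\rho^L\sqrt\Gamma$. Both $\omega(t)$ and $Hz(t+1)$ have seminorm at most $\kappa\sqrt\Gamma$. Hence
\[
\|\av{\omega\omega^\T}-H\hat ZH^\T\|\le2\kappa^2\Gamma\rho^L\le2\kappa^2\lambda .
\]
By the first diagonal block of \eqref{eq:window}, the stationary covariance of $s$ under the clone has norm at most $4\Gamma$. The same argument therefore gives $\|\Omega(\mc K)-HXH^\T\|\le8\kappa^2\lambda$.

Neither $\bar x(t)$ nor $y(t)$ depends on $u(t)$, so $H\mc B_r=[0;0;I]$. Multiplying \eqref{eq:window} by $H$ and $H^\T$, and using $\|H\|\le\kappa$, we get
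\[
(1-\varepsilon)\Omega(\mc K)+\operatorname{diag}(0,0,\hat E)\preceq\av{\omega\omega^\T}+11\kappa^2\lambda I .
\]
Since $11\kappa^2\le c$, this proves \eqref{eq:main}.\QEDA

\subsection{Proof of Corollary \ref{cor:cost}}
In case (i), $\varepsilon=2cL^2\lambda=2c\sqrt{L^5\Gamma\iota/T}$. In case (ii), $\varepsilon=1/4+4c^2L^5\Gamma\iota/T$. Both values are at most $1/2$ by \eqref{eq:length}, so Theorem~\ref{thm:main} applies.

For (i), let $\mc Q=\operatorname{diag}(Q_x,0,R_u)$. Then
\begin{align*}
\mc J(\mc K)&=\Tr{\mc Q\,\Omega(\mc K)}+\Tr{Q_x\Sigma_f},\\
\hat{\mc J}&=\Tr{\mc Q\av{\omega\omega^\T}}+\Tr{Q_x\Sigma_f}.
\end{align*}
The claim follows by taking the trace of \eqref{eq:main} against $\mc Q$.

For (ii), the control Riccati equation gives
\begin{align*}
\E\big[|x(t)|_{Q_x}^2&+|u(t)|_{R_u}^2+|x(t+1)|_M^2-|x(t)|_M^2\big]\\
&=\mc J^*+\E|u(t)+\Kl\bar x(t)|_\Lambda^2 ,
\end{align*}
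where $\mc J^*=\Tr{MQ_w}+\Tr{\Lambda\Kl\Sigma_f\Kl^\T}$. In a stationary closed loop this becomes
\begin{align}\label{eq:gap}
\mc J(\mc K)-\mc J^*=\E|u+\Kl\bar x|_\Lambda^2 .
\end{align}
Take the trace of \eqref{eq:main} against $[\Kl\ 0\ I]^\T\Lambda[\Kl\ 0\ I]$. Discarding $\Tr{\Lambda\hat E}\ge0$ and using $\varepsilon\le1/2$ gives the claim.\QEDA

\subsection{Proof of Theorem \ref{thm:denoise}}
All estimates below hold almost surely for large $T$. Write $\Phi^\circ=\sum_k\Phi^\circ_kq^k$, with $\Phi_k^\circ=0$ for $k<0$. These coefficients decay geometrically. By linearity, $s=\Phi^\circ e+s^\xi$, where $s^\xi$ is a stable filter of $\xi$ and is independent of $e$. Hence $|s(t)|=O(\log t)$ and $\Gamma=\Ot(1)$.

Apply Lemma~\ref{lem:conc} with $\delta=T^{-2}$, together with the Borel--Cantelli lemma. Every candidate window satisfies $2h\le L=\Ot(T^{1/7})$. Thus $\rho^L\le T^{-3}$ and $\varepsilon=\Ot(T^{-1/7})$. The clone is therefore stabilizing, and \eqref{eq:gram} and \eqref{eq:smallgain} hold.

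\emph{Step 1: empirical correlations.} Uniformly over the candidate windows and $0\le j,k\le L+h$,
\begin{align}\label{eq:corr}
\av{s(t-j)e(t-k)^\T}=\Phi^\circ_{k-j}S+\Ot(T^{-1/2}).
\end{align}
Indeed, given $\xi$, the entries contributed by $s^\xi$ are centered Gaussian with variance $\Ot(1/T)$. For the other part, truncate $\Phi^\circ$ after $h$ terms, with an error smaller than every power of $1/T$. Each entry of $T\av{e(t-i)e(t-k)^\T}$ is a Gaussian quadratic form whose matrix has spectral norm $O(1)$ and Frobenius norm $O(\sqrt T)$. By the Hanson--Wright inequality \cite{vershynin}, it deviates from its mean by $O(\sqrt{T\log T})$, except with probability $O(T^{-4})$. The mean of this matrix is $(T-k)S$ if $i=k$, and zero otherwise. A union bound and the Borel--Cantelli lemma give \eqref{eq:corr}.

\emph{Step 2: the selected window.} The auxiliary moments \eqref{eq:aux} are consistent across window lengths, and $E_L$ is the error covariance of the best linear predictor of $u$ from $\phi$. Thus $E_L$ is nonincreasing in $L$, and $\lambda I\preceq E_L\preceq(\Gamma_0+\lambda)I$. The nonnegative numbers $g_L$ telescope over the candidates, so the selected window has $g_L=\Ot(T^{-1/7})$.

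Use the auxiliary vector for the window $L+2h$, with blocks $s_0,\dots,s_{L+2h}$. Let $r$ and $r'$ be the controller residuals for the windows $L$ and $L+2h$. By orthogonality, $r-r'$ has covariance $E_L-E_{L+2h}$. Applying $1-a\le-\log a$ to the eigenvalues of $E_L^{-1/2}E_{L+2h}E_L^{-1/2}$, which lie in $(0,1]$, gives
\begin{align}\label{eq:gain}
\big\|E_L^{-1/2}(E_L-E_{L+2h})E_L^{-1/2}\big\|\le g_L .
\end{align}
For $0\le k\le L+h$, define
\[
\nu_k\triangleq\textstyle\sum_{i=0}^hP_is_{k+i},\qquad C_k\triangleq E_L^{-1/2}\,\Eb[r\nu_k^\T].
\]
If $k\le L-h$, then $\nu_k$ is a linear function of the shorter regressor, so $C_k=0$. Each of the remaining $2h$ vectors $\nu_k$ is orthogonal to $r'$ and has covariance of norm at most $\kappa^2(\Gamma_0+\lambda)$. Replacing $r$ by $r-r'$ and using \eqref{eq:gain} and the Cauchy--Schwarz inequality, we get
\begin{align}\label{eq:Ck}
\textstyle\sum_{k=0}^{L+h}\|C_k\|=\Ot(\sqrt{g_L})=\Ot(T^{-1/14}).
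\end{align}

\emph{Step 3: the clone nearly annihilates $\Phi^\circ$.} Write $\bar F\triangleq E_L^{-1/2}F=[\bar F_0\cdots\bar F_L]$ and $\bar F(q)\triangleq\sum_j\bar F_jq^j$. Since $E_L\succeq\lambda FF^\T$, we have $\|\bar F\|\le\lambda^{-1/2}$. Along the data, $\nu_k$ differs from $e(t-k)$ by at most $\kappa\rho^h\sqrt\Gamma$ in seminorm. By \eqref{eq:aux} and \eqref{eq:corr}, for $j\le L$,
\[
\Eb[s_j\nu_k^\T]=\Phi^\circ_{k-j}S+\lambda P_{j-k}^\T\mathbf 1_{\{0\le j-k\le h\}}+\Ot(T^{-1/2}).
\]
Multiply by $\bar F_j$ and sum over $j$. The $k$-th coefficient of $\bar F\Phi^\circ$ then satisfies
\[
\|(\bar F\Phi^\circ)_kS-C_k\|=\Ot\Big(\sqrt\lambda+\sqrt{L/(\lambda T)}\Big)=\Ot(T^{-3/14}).
\]
There are $\Ot(T^{1/7})$ indices $k\le L+h$. The coefficients with $k>L+h$ have total norm at most $(L+1)\lambda^{-1/2}\sum_{i>h}\|\Phi_i^\circ\|$, which is smaller than every power of $1/T$. Together with \eqref{eq:Ck}, this gives
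\begin{align}\label{eq:annih}
\|\bar F\Phi^\circ\|_\infty\le\textstyle\sum_k\|(\bar F\Phi^\circ)_k\|=\Ot(T^{-1/14}).
\end{align}

\emph{Step 4: closing the loop.} Let $\Psi\triangleq\Phi^\circ-\Phi_{\mc K}$ and $P(q)\triangleq\sum_kP_kq^k$. Both loops contain the same plant, so $P\Phi^\circ=P\Phi_{\mc K}=I$. Also $\bar F\Phi_{\mc K}=0$. The residuals of $\Psi$ are therefore $\nu=-\Delta\Psi$ and $r=E_L^{1/2}\bar F\Phi^\circ$, and \eqref{eq:trunc} gives
\[
\Psi=-G_\nu\Delta\Psi+G_rE_L^{1/2}\bar F\Phi^\circ .
\]
Since $\mc B_rE_L\mc B_r^\T\preceq2\mc D$, the first diagonal block of \eqref{eq:gram} yields $\|G_rE_L^{1/2}\|_2^2\le2d(\Gamma+\lambda)$. By \eqref{eq:smallgain} and \eqref{eq:annih},
\[
\|\Psi\|_2\le2\,\|G_rE_L^{1/2}\|_2\,\|\bar F\Phi^\circ\|_\infty=\Ot(T^{-1/14}).
\]

Finally, $u+\Kl\bar x=\mc V(q)s$ for a fixed stable filter $\mc V$. If the uncorrupted controller is optimal, then $\mc V\Phi^\circ=0$, and \eqref{eq:gap} gives
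\[
\mc J(\mc K)-\mc J^*=\|\Lambda^{1/2}\mc V\Psi S^{1/2}\|_2^2=\Ot(T^{-1/7}).
\]
\QEDA

\subsection{Proof of Lemma \ref{lem:limits}}
In (i), the optimal input is zero, $\mc J^*=1$, and $\Sigma_f=1/2$. The estimates $\bar x(t)$ are independent with law $\mc N(0,1/2)$. Hence $\hat{\mc J}=1/2+\chi_T^2/(2T)$, where $\chi_T^2$ is chi-squared with $T$ degrees of freedom. The central limit theorem gives the claim.

In (ii), $B$ does not affect the data, and $\E|y(t)|^2=O(t+1)$ gives $\E\Gamma=O(T)$. Consider a proper controller with monic characteristic polynomial $D(\zeta)$ and transfer function $N(\zeta)/D(\zeta)$. The closed-loop characteristic polynomial is $(\zeta-1)D(\zeta)-BN(\zeta)$. A real monic Schur polynomial is positive at $\zeta=1$. Stability thus requires $BN(1)<0$, which cannot hold for both signs of $B$.\QEDA

\end{document}
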